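# The Query Complexity of Screening for Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many gradient evaluations are needed to safely screen the variables of a smooth convex problem over the simplex, the $L_1$-ball or the box. Suppose that all but $s$ of the $n$ variables have normalized margin at least $1/\Gamma$, and that the objective has condition number $\kappa\in[2,\infty]$. On the simplex and the $L_1$-ball, eliminating these variables takes
$$\tilde\Theta\Big(\min\Big\{n,\ \sqrt\kappa,\ (s\kappa)^{1/3},\ \Gamma^{1/3}+\min\{s,\Gamma^{2/3}\}\Big\}\Big)$$
evaluations. A similar formula holds for the box. The upper bounds are deterministic, and the lower bounds hold for all randomized methods. For sparse problems the cost is the square root of what the fastest general-purpose solvers guarantee when combined with a gap-based rule. The main tool is a certificate on the total weight that near-optimal points can place outside a small working set.

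## 1 Introduction

A safe screening rule inspects an approximate solution and proves that certain variables sit at their bounds in every exact solution. These variables can then be dropped. The earlier in the computation this happens, the more useful the rule is.

Raj et al. (2016) gave such rules for minimizing $f(Ax)$ over the simplex, the $L_1$-ball and the box. Their rules for these sets use the matrix $A$ explicitly, but know $f$ only through a gradient and its smoothness and strong convexity constants. This is the information model of black-box optimization, and it suggests a question. *How many gradients of $f$ must be evaluated before the variables can be screened, by any rule and any solver?*

The usual estimate goes through the duality gap. A gap $\varepsilon$ locates the optimal gradient to within about $\sqrt\varepsilon$. A variable with margin $\delta$ is therefore removed once the problem has been solved to accuracy about $\delta^2$, and one inserts the convergence rate of the solver. We show that, with the best solver, this estimate is optimal for dense problems but not for sparse ones.

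The paper makes the following contributions:

1. We find the query complexity of safe screening on the simplex, the $L_1$-ball and the box, up to logarithmic factors. The result is joint in the number of variables, the sparsity, the margin and the condition number (Theorems 6 and 8, Corollary 7).
2. We give a method that solves simplex constrained problems to accuracy $\varepsilon$ with $\tilde O(s+\Gamma^{1/3})$ queries. The dependence on $1/\varepsilon$ is polylogarithmic, and no strong convexity or quadratic growth is assumed (Theorem 4).
3. We prove lower bounds that lose no logarithmic factor. They allow randomization, a constant error probability and infeasible queries.
4. Each upper bound ends with a single application of a gap-based rule. Hence no other rule can save more than a polylogarithmic factor in the worst case.

**Related Work.** Safe screening for the Lasso is due to El Ghaoui et al. (2010), and gap-based rules to Fercoq et al. (2015). Raj et al. (2016) treated the constrained problems studied here. Sun and Bach (2020) gave a rule for general atoms that needs no strong convexity, and Tran et al. (2023) unified and tightened the known safe balls.

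The time to identification has been bounded from above in several works. Nutini et al. (2019) obtain $O(\kappa\log(1/\delta))$ iterations for proximal gradient on strongly convex problems. Sun and Bach (2020) obtain $O(1/\delta^2)$ for conditional gradients. Ndiaye et al. (2020) convert the rate of an arbitrary solver into a screening time. Garber (2020) shows that Frank-Wolfe finds a strictly complementary vertex solution in $O(1/\delta)$ steps, and Garber (2025) uses complementarity to save linear optimization calls in accelerated methods. We are not aware of matching lower bounds for arbitrary methods.

The fastest general-purpose solvers are recent. For Euclidean smoothness over the $L_1$-ball, the error after $T$ queries is $\tilde O(1/T^3)$. See Ouyang (2026) for quadratics, and Martínez-Rubio et al. (2026) and Loginov et al. (2026) for general objectives. This matches a lower bound of Guzmán and Nemirovski (2015). Together with cutting planes and acceleration, this rate leads to screening in $\tilde O(\min\{n,\sqrt\kappa,\Gamma^{2/3}\})$ queries, which we take as the baseline. Our Lemma 2 is a variant of these solvers. The working set certificate, the bounds involving $s$ and the lower bounds for screening are new.

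Section 2 fixes the model, and Section 3 develops the certificates and solvers. Section 4 states the complexity for each constraint set, and Section 5 compares it with the baseline. All proofs are in the appendices.

## 2 Setup and Oracle Model

We study the problem
$$F^\star:=\min_{x\in\mathcal C}\ \big[\,F(x):=f(Ax)\,\big].\tag{1}$$
The matrix $A\in\mathbb R^{d\times n}$ has $n\ge2$ columns $a_i$ of Euclidean norm at most $R$. The function $f:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, with $0\le\mu\le L/2$.

Except in Section 4.2, $\mathcal C$ is the unit simplex $\triangle$ or the box $\Box=[0,1]^n$. We put $D:=\max_{x\in\mathcal C}\|x\|_1$, which equals $1$ for the simplex and $n$ for the box. For an index set $I$ we write $x(I):=\sum_{i\in I}x_i$.

**Margins.** All optimal points $x^\star$ share the same gradient $w^\star=\nabla f(Ax^\star)$. The *margin* of variable $i$ is
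$$\delta_i:=(a_i-Ax^\star)^\top w^\star\quad\text{on }\triangle,\qquad \delta_i:=|a_i^\top w^\star|\quad\text{on }\Box .$$
Margins are nonnegative and do not depend on the choice of $x^\star$. On the simplex, $\delta_i>0$ forces $x_i^\star=0$. On the box it forces $x_i^\star=0$ or $x_i^\star=1$, according to the sign of $a_i^\top w^\star$.

For a threshold $0<\delta\le LR^2$ let $S_\delta:=\{i:\delta_i<\delta\}$. Convexity gives
$$F(x)-F^\star\ \ge\ (Ax-Ax^\star)^\top w^\star\ \ge\ \delta\sum_{i\notin S_\delta}|x_i-x_i^\star|\qquad(x\in\mathcal C).\tag{2}$$
The two scale-free parameters are
$$\kappa:=L/\mu\in[2,\infty],\qquad \Gamma:=LR^2/\delta\ge1 .$$

**Screening Methods.** A method knows $A$, $L$, $\mu$, $\delta$ and an integer $1\le s<n$. A *query* at any $z\in\mathbb R^d$ returns $f(z)$ and $\nabla f(z)$. Other computation is not counted. At the end, the method fixes some variables at a bound. The output is *correct* if both of the following hold:

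- *Safety.* Every fixed variable has the stated value in every optimal solution. This is required for all $f$.
- *Completeness.* If $|S_\delta|\le s$, then all variables outside $S_\delta$ are fixed.

The *query complexity* $Q_{\mathcal C}(n,s,\kappa,\Gamma)$ is the least $N$ such that, for every $d$ and $A$, some deterministic method is always correct and makes at most $N$ queries. The condition $|S_\delta|\le s$ does not require strict complementarity or a unique solution.

**Normalization.** Rescaling $f$ and its argument changes neither $\kappa$ nor $\Gamma$. In Section 3 and in all upper bounds we therefore take $L=R=1$, so that $\delta=1/\Gamma$. The notation $\tilde O$ hides powers of $\log(n\Gamma)$, and of $\log(1/\varepsilon)$ when an accuracy $\varepsilon$ is present.

## 3 Gap Certificates and Working Sets

### 3.1 From Accuracy to Screening

The first lemma restates the rules of Raj et al. (2016, Theorems 7 and 14) with the standard radius that uses smoothness only. It accepts any certified bound on the suboptimality. One such bound is the Wolfe gap $G(x):=\max_{y\in\mathcal C}(Ax-Ay)^\top\nabla f(Ax)$. Proofs for this section are in Appendix A.

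**Lemma 1.** *Let $x\in\mathcal C$ satisfy $F(x)-F^\star\le\varepsilon\le1$, and let $w=\nabla f(Ax)$. On the simplex,*
$$(a_i-Ax)^\top w>\sqrt{2\varepsilon}\,\|a_i-Ax\|\ \Rightarrow\ x_i^\star=0 .$$
*On the box,*
$$a_i^\top w>\sqrt{2\varepsilon}\,\|a_i\|\ \Rightarrow\ x_i^\star=0,\qquad a_i^\top w<-\sqrt{2\varepsilon}\,\|a_i\|\ \Rightarrow\ x_i^\star=1 .$$
*If $\varepsilon\le\delta^2/50$, these rules fix every variable outside $S_\delta$. On the simplex we also have $G(x)\le3\sqrt\varepsilon$.*

### 3.2 Minimizing over Thin Sets

The Gaussian width of a compact set $K\subset\mathbb R^d$ is $\omega(K):=\mathbb E\max_{z\in K}g^\top z$, where $g$ is a standard Gaussian vector. It is translation invariant and satisfies
$$\omega\big(\mathrm{conv}\{\pm a_1,\dots,\pm a_n\}\big)\le\sqrt{2\log 2n}.\tag{3}$$
We need a solver for sets that are large in a few directions and have small width in the others. Its two costs must add, rather than multiply.

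**Lemma 2.** *Let $X\subseteq\mathcal C$ be a known nonempty compact convex set. Suppose $AX\subseteq E+K_0$, where $E$ is a subspace of dimension at most $k$, and $K_0$ is compact and convex with $\omega(K_0)\le\omega$. For every $\varepsilon>0$, a point $x\in X$ with $F(x)\le\min_XF+\varepsilon$, together with its value, can be found with*
$$O\Big(\big(1+k+(\omega^2/\varepsilon)^{1/3}\big)\log^2(n+n/\varepsilon)\Big)\ \text{ queries.}$$

### 3.3 Locating the Near-Optimal Points

Let $\mathcal L_\varepsilon:=\{x\in\mathcal C:F(x)\le F^\star+\varepsilon\}$. By (2), this set has $L_1$-radius at most $\varepsilon/\delta$ in the coordinates outside $S_\delta$. It thus becomes thin at accuracy $\delta$, long before Lemma 1 applies at accuracy $\delta^2$. The difficulty is that $S_\delta$ is unknown. The next lemma finds a substitute for it without deciding the status of any single variable.

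**Lemma 3.** *Let $r=O(\log n)$ be the least positive integer with $2^r>(r+1)n$. Let $X$ be a known compact convex set with $\mathcal L_\varepsilon\subseteq X\subseteq\mathcal C$. Using at most $r+1$ minimizations of $F$ to accuracy $\varepsilon$ over compact convex subsets of $X$, one can find $J\subseteq[n]$ and $v\in\{0,1\}^n$ such that $|J|\le r|S_\delta|$ and*
$$\sum_{i\notin J}|x_i-v_i|\ \le\ (r+4)^2\,\frac\varepsilon\delta\qquad\text{for all }x\in\mathcal L_\varepsilon .\tag{4}$$
*On the simplex, $v=0$.*

The procedure asks for a near-optimal point with substantial weight outside the current working set, counting each coordinate only up to a cap. The cap doubles in every round. One request per cap is enough, because two answers on disjoint coordinates would average to an answer for the previous cap.

Alternating the two lemmas gives the following solver.

**Theorem 4.** *Given $0<\varepsilon\le\delta$, there is a deterministic method that returns a point of $\mathcal L_\varepsilon$ for every $f$. If $|S_\delta|\le s$, it makes*
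$$O\Big(\Big[(D\Gamma)^{1/3}+\min\big\{s,\ (D_s^2/\varepsilon)^{1/3}\big\}\Big]\log^6(n/\varepsilon)\Big)$$
*queries, where $D_s:=\min\{D,s\}$. It uses neither $s$ nor $\mu$.*

On the simplex, the bound is at most $\tilde O(s+\Gamma^{1/3})$ for every $\varepsilon$. By Lemma 1, variables with a much smaller margin $\delta'>0$ can then also be screened, at an extra cost that is only a power of $\log(1/\delta')$.

## 4 Query Complexity of Constrained Problems

The upper bounds of this section are proved in Appendix B, and the lower bounds in Appendix C. Throughout, $c$ and $C$ are positive absolute constants.

### 4.1 Simplex Constrained Problems

On the simplex, $|S_\delta|\le s$ implies that the optimal points are $s$-sparse. Under strong convexity this can be exploited directly.

**Lemma 5.** *Let $\mathcal C=\triangle$ and $\mu>0$, and suppose that some optimal point has at most $s$ nonzero entries. For $0<\varepsilon\le1$, a point of $\mathcal L_\varepsilon$ can be found with $O((s\kappa)^{1/3}\log^4(n/\varepsilon))$ queries.*

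Our main result says that nothing further can be gained.

**Theorem 6.** *For all $1\le s<n$, $\kappa\in[2,\infty]$ and $\Gamma\ge1$, let*
$$\Lambda_\triangle:=\min\Big\{n,\ \sqrt\kappa,\ (s\kappa)^{1/3},\ \Gamma^{1/3}+\min\{s,\Gamma^{2/3}\}\Big\}.$$
*Then*
$$\lfloor c\Lambda_\triangle\rfloor\ \le\ Q_\triangle(n,s,\kappa,\Gamma)\ \le\ C\Lambda_\triangle\log^6(n\Gamma).$$
*The lower bound also holds for randomized methods that are correct with probability at least $2/3$ on each instance.*

The last entry of $\Lambda_\triangle$ has two parts. The term $\Gamma^{1/3}$ pays for finding the few variables that can carry weight. The term $\min\{s,\Gamma^{2/3}\}$ pays for solving the problem on those variables accurately enough to exclude the others.

### 4.2 $L_1$-Constrained Problems

On the unit $L_1$-ball, the margin of variable $i$ is $\|A^\top w^\star\|_\infty-|a_i^\top w^\star|$, and screening fixes variables at zero. Raj et al. (2016) observed in experiments that the barycentric representation $[A\,|-A]$ screens earlier than their direct rule. In terms of queries, that representation is optimal up to logarithms.

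**Corollary 7.** *Theorem 6 holds for the unit $L_1$-ball, with the same $\Lambda_\triangle$.*

### 4.3 Box Constrained Problems

On the box a solution can be dense even when all margins are large, and the term $(s\kappa)^{1/3}$ disappears.

**Theorem 8.** *For all $1\le s<n$, $\kappa\in[2,\infty]$ and $\Gamma\ge1$, let*
$$\Lambda_\Box:=\min\Big\{n,\ \sqrt\kappa,\ (n\Gamma)^{1/3}+\min\{s,(s\Gamma)^{2/3}\}\Big\}.$$
*Then $\lfloor c\Lambda_\Box\rfloor\le Q_\Box(n,s,\kappa,\Gamma)\le C\Lambda_\Box\log^6(n\Gamma)$. The lower bound holds for randomized methods as in Theorem 6.*

### 4.4 Unknown Sparsity and Margin

**Corollary 9.** *For each of the three constraint sets there is a safe dynamic method, given neither $s$ nor $\delta$, with the following property. For every pair $(s,\delta)$ with $|S_\delta|\le s$, it has fixed all variables outside $S_\delta$ after $\tilde O(\Lambda)$ queries, where $\Lambda$ is the corresponding quantity above.*

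## 5 Illustrative Regimes

Table 1 evaluates Theorem 6 in four regimes, assuming $n\ge\Gamma^{2/3}$ and omitting logarithms. The baseline is the bound described in Section 1.

| Regime | Baseline upper bound | Query complexity |
|---|---|---|
| $\mu=0$, $\ s\le\Gamma^{1/3}$ | $\Gamma^{2/3}$ | $\Gamma^{1/3}$ |
| $\mu=0$, $\ \Gamma^{1/3}\le s\le\Gamma^{2/3}$ | $\Gamma^{2/3}$ | $s$ |
| $\mu=0$, $\ s\ge\Gamma^{2/3}$ | $\Gamma^{2/3}$ | $\Gamma^{2/3}$ |
| $\kappa\le\Gamma$, $\ s=O(1)$ | $\kappa^{1/2}$ | $\kappa^{1/3}$ |

*Table 1: Screening on the simplex and the $L_1$-ball.*

The third row shows that the square root in the gap-based radius reflects a real obstruction. In that regime, certifying a margin $\delta$ costs as much as solving a general problem to accuracy $\delta^2$. The last row shows that sparse problems can be screened faster than the accelerated rate $\sqrt\kappa$ suggests.

## 6 Discussion

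In the black-box model, gap-based rules are sufficient: with a suitable solver they reach the optimal number of queries up to logarithms. The improvement over earlier guarantees comes from the solver. It uses an aggregate form of screening, inequality (4), which is informative at accuracy $\delta$, whereas rules for individual variables need accuracy $\delta^2$.

Our bounds count queries only. The methods compute centroids of log-concave measures, and Lemma 5 uses a convex hull over all supports of size $s$. We make no claim about running time, or about objectives known in closed form. The exact logarithmic factors remain open, as do the elastic net ball and the penalized formulations.

## Appendix A: Certificates and Working Sets (Section 3)

### A.1 From Accuracy to Screening

**Proof of Lemma 1.** For a convex $1$-smooth function (Nesterov, 2004, Theorem 2.1.5),
$$F(x)-F^\star\ \ge\ (Ax-Ax^\star)^\top w^\star+\tfrac12\|w-w^\star\|^2 .$$
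Both terms on the right are nonnegative. Hence $\|w-w^\star\|\le\sqrt{2\varepsilon}$ and $0\le(Ax-Ax^\star)^\top w^\star\le\varepsilon$. Taking $\varepsilon=0$ shows that $w^\star$ is unique.

On the box, $|a_i^\top(w-w^\star)|\le\sqrt{2\varepsilon}\|a_i\|$. The rules are therefore safe, and they fire when $\delta_i>2\sqrt{2\varepsilon}$.

On the simplex,
$$\delta_i\ \ge\ (a_i-Ax)^\top w^\star\ \ge\ (a_i-Ax)^\top w-\sqrt{2\varepsilon}\|a_i-Ax\|,$$
so the rule is safe. Since $\|a_i-Ax\|\le2$, we also have $(a_i-Ax)^\top w\ge\delta_i-\varepsilon-2\sqrt{2\varepsilon}$. The rule thus fires when $\delta_i>\varepsilon+4\sqrt{2\varepsilon}$. For $\varepsilon\le\delta^2/50$, both firing thresholds are below $\delta$.

Finally, a Frank-Wolfe step of size $\sqrt\varepsilon$ on the simplex gives $F^\star\le F(x)-\sqrt\varepsilon\,G(x)+2\varepsilon$. Hence $G(x)\le3\sqrt\varepsilon$. ∎

### A.2 Minimizing over Thin Sets

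The method is an accelerated level method (Lan, 2015). Loginov et al. (2026) center such a method at Steiner points. We use centroids instead, with the Wills functional as a potential. Potentials built from intrinsic volumes were used for contextual search by Paes Leme and Schneider (2018).

Fix $\sigma>0$. For a nonempty compact convex set $K\subset\mathbb R^d$, let
$$W(K):=(2\pi\sigma^2)^{-d/2}\int_{\mathbb R^d}e^{-\mathrm{dist}(z,K)^2/2\sigma^2}\,dz .$$
Let $\nu_K$ be the log-concave probability measure with density proportional to the integrand, and let $c(K)$ be its mean. By its definition, $W$ is at least $1$, is monotone under inclusion, and is multiplicative over orthogonal products. We use two published facts:

- $\log W(K)\le\omega(K)/\sigma$ (McMullen, 1991; see Vitale, 1996, for the Gaussian formulation).
- A log-concave probability measure gives mass at least $1/e$ to every closed halfspace containing its mean (Lovász and Vempala, 2007, Lemma 5.12).

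**Lemma 10.** *If $K'\subseteq K$ is nonempty, compact and convex, and $\mathrm{dist}(c(K),K')>3\sigma$, then $W(K')\le\frac34W(K)$.*

**Proof.** Choose a unit vector $u$ with $u^\top(z-c(K))\le-3\sigma$ on $K'$, and let $H=\{z:u^\top(z-c(K))\le0\}$. The second fact gives $\nu_K(H)\le1-1/e$.

Let $\rho(z)=z-\Pi_{K'}(z)$, where $\Pi$ denotes Euclidean projection. This map is $1$-Lipschitz and is the gradient of $\frac12\mathrm{dist}(z,K')^2$. Integration by parts along $u$ gives
$$\mathbb E_{\nu_{K'}}(u^\top\rho)^2=\sigma^2\,\mathbb E_{\nu_{K'}}\partial_u(u^\top\rho)\le\sigma^2 .$$
Outside $H$ we have $u^\top\rho\ge3\sigma$, so $\nu_{K'}(H)\ge8/9$. The integrand for $K'$ is pointwise at most that for $K$. Integrating both over $H$ yields $\frac89W(K')\le(1-1/e)W(K)$, which implies the claim. ∎

**Proof of Lemma 2.** Take $\sigma=\max\{(\omega\varepsilon)^{1/3},\sqrt\varepsilon\}$. In orthonormal coordinates adapted to $E$, we have $AX\subseteq[-D,D]^{\dim E}\times\Pi_{E^\perp}K_0$. Projection does not increase Gaussian width, and $W([-D,D])\le1+D/\sigma$. Therefore
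$$\log W(AX)\le k\log(1+D/\sigma)+\omega/\sigma .\tag{5}$$

We maintain a point $x\in X$ and numbers $\underline F$ and $\Delta$ such that
$$\underline F\le\min_XF,\qquad F(x)\le\underline F+\Delta .$$
To start, query any point of $AX$ and minimize the resulting linearization over $X$. Its minimizer and minimum value satisfy these conditions with $\Delta=2D^2$.

While $\Delta>\varepsilon$, we run a phase that replaces $\Delta$ by $3\Delta/4$. Set $\ell=\underline F+\Delta/2$, $\alpha=\min\{1,\Delta/(36\sigma^2)\}$ and $K=AX$, and repeat the following steps.

1. Query $y=(1-\alpha)Ax+\alpha\,c(K)$. Let $\lambda$ be the linearization of $f$ at $y$, and let $K'=\{z\in K:\lambda(z)\le\ell\}$.
2. If $K'$ is empty, set $\underline F\leftarrow\ell$ and end the phase.
3. If some $x'\in X$ has $Ax'\in K'$ and $\|Ax'-c(K)\|\le3\sigma$, set $x\leftarrow(1-\alpha)x+\alpha x'$. We call this a *move*. In either case, set $K\leftarrow K'$.

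The phase also ends after $\lceil2/\alpha\rceil$ moves.

For a move from $x$ to $x^+$, smoothness and $\lambda\le f$ give
$$F(x^+)\le\lambda(Ax^+)+\tfrac92\alpha^2\sigma^2\le(1-\alpha)F(x)+\alpha(\ell+\Delta/8).$$
After $j$ moves we thus have $F(x)\le\ell+\Delta/8+(1-\alpha)^j\,3\Delta/8$.

If the phase ends in step 2, then at every point of $AX$ some linearization exceeds $\ell$. So $\ell$ is a valid lower bound, and $F(x)\le\ell+\Delta/2$. If it ends after $\lceil2/\alpha\rceil$ moves, then $F(x)\le\ell+\Delta/4=\underline F+3\Delta/4$. In both cases the two conditions hold with $3\Delta/4$.

A phase contains $O(1+\sigma^2/\varepsilon)$ moves. By Lemma 10 and $W\ge1$, it contains $O(1+\log W(AX))$ other steps. There are $O(\log(n+n/\varepsilon))$ phases. The claim follows from (5) and the choice of $\sigma$, with one more query for the final value. ∎

### A.3 Locating the Near-Optimal Points

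**Proof of Lemma 3.** Minimize $F$ over $X$ to obtain $\bar x\in\mathcal L_\varepsilon$. On the simplex let $v=0$. On the box let $v$ be a vertex nearest to $\bar x$. In both cases $\hat x_i:=|x_i-v_i|$ is a nonnegative *affine* function of $x\in\mathcal C$.

Put $t=(r+4)\varepsilon/\delta$. For $k=0,\dots,r$ define
$$\ell_k=F(\bar x)+(r+1-k)\varepsilon,\qquad Y_k=\{x\in X:F(x)\le\ell_k\},$$
$$\tau_k=2^kt/n,\qquad\Phi_k(x,J)=\sum_{i\notin J}\min\{\hat x_i,\tau_k\}.$$
The sets $Y_0\supseteq\dots\supseteq Y_r\supseteq\mathcal L_\varepsilon$ are convex, and $\Phi_k$ is concave in $x$.

For $i\notin S_\delta$, the value $x_i^\star$ lies at a bound, so $|v_i-x_i^\star|\le2|\bar x_i-x_i^\star|$. Applying (2) to $x$ and to $\bar x$ gives
$$\hat x([n]\setminus S_\delta)\le(r+2)\varepsilon/\delta+2\varepsilon/\delta=t\qquad(x\in Y_0).\tag{6}$$

We construct sets $J_k$ with $|J_k|\le k|S_\delta|$ and
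$$\Phi_k(x,J_k)\le(k+1)t\qquad\text{for all }x\in Y_k.\tag{7}$$
For $k=0$ take $J_0=\emptyset$, which works because $n\tau_0=t$. For $k\ge1$ consider the compact convex set
$$X_k=\{x\in X:\Phi_k(x,J_{k-1})\ge(k+1)t\}.$$
If it is nonempty, let $y$ minimize $F$ over it to accuracy $\varepsilon$.

*Case 1: $X_k$ is empty, or $F(y)>\ell_{k-1}$.* Then $F>\ell_k$ on $X_k$, so $X_k$ does not meet $Y_k$. Hence (7) holds with $J_k=J_{k-1}$.

*Case 2: $y\in Y_{k-1}$.* Let $I$ be a smallest set with $\hat y([n]\setminus I)\le t$. By (6), $|I|\le|S_\delta|$. Put $J_k=J_{k-1}\cup I$. Since $y\in X_k$,
$$\sum_{i\in J_k\setminus J_{k-1}}\min\{\hat y_i,\tau_k\}\ge kt .$$
For any $x\in Y_k$, the midpoint of $x$ and $y$ lies in $Y_{k-1}$. Statement (7) for $k-1$ gives
$$2kt\ \ge\ 2\Phi_{k-1}\big(\tfrac{x+y}2,J_{k-1}\big)=\sum_{i\notin J_{k-1}}\min\{\hat x_i+\hat y_i,\tau_k\}\ \ge\ kt+\Phi_k(x,J_k).$$
So (7) holds for $k$.

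Finally, $\tau_r>(r+1)t$. By (7), no term of $\Phi_r(x,J_r)$ reaches its cap when $x\in Y_r$. Thus $\hat x([n]\setminus J_r)\le(r+1)t$ on $\mathcal L_\varepsilon$, which gives (4) with $J=J_r$. ∎

**Proof of Theorem 4.** Let $\varepsilon_p=2^{-p}D\delta$ and $T_p=2(r+4)^2\varepsilon_p/\delta$. We maintain a set
$$X^p=\Big\{x\in\mathcal C:\sum_{i\notin J}|x_i-v_i|\le T_p\Big\}\supseteq\mathcal L_{\varepsilon_p},\qquad|J|\le r|S_\delta| .$$
For $p=0$ take $J=\emptyset$ and $v=0$, so that $X^0=\mathcal C$. Lemma 3, applied to $X^p$ and $\varepsilon_p$, supplies $J$ and $v$ for $X^{p+1}$. At the first $p$ with $\varepsilon_p\le\varepsilon$, we minimize over $X^p$ to accuracy $\varepsilon_p$ and stop. The output lies in $\mathcal L_\varepsilon$ for every $f$.

Now assume $|S_\delta|\le s$, and let $B=\mathrm{conv}\{\pm a_i\}$. There are two inclusions:
$$AX^p\subseteq\mathrm{span}\{a_i:i\in J\}+(Av+T_pB),\qquad AX^p\subseteq Av+(T_p+rD_s)B .$$
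The second holds because $\sum_{i\in J}|x_i-v_i|\le\min\{D,|J|\}\le rD_s$. Moreover,
$$T_p^2/\varepsilon_p=4(r+4)^4\varepsilon_p/\delta^2\le4(r+4)^4D\Gamma .$$
Use Lemma 2 and (3) with whichever inclusion is cheaper; the method can decide this from $|J|$. Each minimization over a subset of $X^p$ then costs
$$O\Big(\Big[(D\Gamma)^{1/3}+\min\{s,(D_s^2/\varepsilon)^{1/3}\}\Big]\log^4(n/\varepsilon)\Big)$$
queries. There are $O(r\log(n/\varepsilon))$ minimizations in total. ∎

## Appendix B: Upper Bounds (Section 4)

**Proof of Lemma 5.** We restart on shrinking neighborhoods, as is common in sparse optimization (e.g. Agarwal et al., 2012). Suppose we know $z$ and $\varrho$ with $\|Ax^\star-z\|\le\varrho$. Initially $z=0$ and $\varrho=1$.

Let $X$ be the convex hull of the $s$-sparse points $x\in\triangle$ with $\|Ax-z\|\le\varrho$. It is compact and contains an optimal point. For each of these sparse points, $Ax-z$ lies in one of at most $n^s$ subspaces of dimension at most $s+1$. Gaussian concentration therefore gives
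$$\omega(AX)\le\varrho\big(\sqrt{s+1}+\sqrt{2s\log n}\big).$$
Apply Lemma 2 with $k=0$ and accuracy $\varepsilon'=\max\{\varepsilon,\mu\varrho^2/8\}$. This costs $O((s\kappa\log n)^{1/3}\log^2(n/\varepsilon))$ queries.

If $\varepsilon'=\varepsilon$, we are done. Otherwise, strong convexity shows that the returned point has $\|Ax-Ax^\star\|\le\varrho/2$, and we repeat with $z=Ax$ and radius $\varrho/2$. There are $O(\log(2/\varepsilon))$ repetitions. ∎

**Proof of the upper bounds in Theorems 6 and 8.** By Lemma 1, it suffices to reach the certified accuracy $\varepsilon=\delta^2/50$ and make one more query. We choose the method that corresponds to the smallest entry of $\Lambda$.

- *The entry $n$.* Use Lemma 2 with $X=\mathcal C$, $k=n$ and $\omega=0$.
- *The entry $\sqrt\kappa$.* Start as in the proof of Lemma 2, and run the accelerated projected gradient method on $A\mathcal C$. After $T$ steps its error is $O(D^2(1-\kappa^{-1/2})^T)$ (Nesterov, 2004, Section 2.2).
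- *The last entry.* Use Theorem 4. It makes $\tilde O\big((D\Gamma)^{1/3}+\min\{s,(D_s\Gamma)^{2/3}\}\big)$ queries. Here $D=D_s=1$ on the simplex, while $D=n$ and $D_s=s$ on the box.
- *The entry $(s\kappa)^{1/3}$, on the simplex.* Use Lemma 5 with accuracy $(\varepsilon/3)^2$, and apply the rule only if $G(x)\le\varepsilon$. This test certifies the accuracy for every $f$. By Lemma 1, it succeeds when $|S_\delta|\le s$.

If $|S_\delta|>s$, a method may exceed its budget or encounter an empty set in Lemma 5. It then stops and fixes nothing, which is a correct output. ∎

**Proof of the upper bound in Corollary 7.** Apply Theorem 6 to $[A\,|-A]$. The margin of variable $i$ is the smaller of the simplex margins of $a_i$ and $-a_i$. So at most $2s$ of the $2n$ simplex margins are below $\delta$. Fix variable $i$ when both of its columns are screened. ∎

**Proof of Corollary 9.** For integers $j,k\ge0$, run the method for $s'=\min\{2^j,n-1\}$ and $\delta'=2^{-k}$. Interleave the runs, giving run $(j,k)$ a share of the queries proportional to $(j+1)^{-2}(k+1)^{-2}$. Every run is safe. A run with $s\le s'\le2s$ and $\delta/2<\delta'\le\delta$ fixes all variables outside $S_\delta$, and it is slowed by a factor $O(\log^4(n\Gamma))$. ∎

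## Appendix C: Lower Bounds (Section 4)

We construct two objectives that agree at all queried points with high probability. Under the first, certain *probe* variables have a large margin. Under the second, they cannot all be zero. Local smoothing of a maximum of affine functions follows Guzmán and Nemirovski (2015). Exponential shifts are used to limit near-ties, as in Miller et al. (2013).

### C.1 The Two Objectives

Fix integers $m\ge8$ and $1\le k\le m/4$, and set
$$\eta=\frac1{100m^2},\qquad\zeta=\frac{\eta}{40m}=\frac1{4000m^3}.$$
We call the indices $j\in[m]$ *sites*. Draw a uniformly random set $M$ of $k$ *marked* sites. Independently, draw i.i.d. exponential variables $\xi_1,\dots,\xi_m$ with mean $m\eta$. For $y\in\mathbb R^m$ define
$$h_0(y)=\frac{1-y([m])}m,\qquad h_j(y)=y_j-\xi_j-\frac{\mathbf 1[j\in M]}k,\qquad h=\max_{0\le j\le m}h_j .$$
The function $h$ is convex and $1$-Lipschitz. Its Moreau envelope $H(y)=\min_u\{h(u)+\|y-u\|^2/2\eta\}$ is convex, $1$-Lipschitz and $(1/\eta)$-smooth, and it satisfies $h-\eta/2\le H\le h$.

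The minimizer $u$ lies within distance $\eta$ of $y$, and this remains true if some pieces of $h$ are deleted. Consequently:

> **(Locality)** $H(y)$ and $\nabla H(y)$ are determined by the pieces $h_j$ with $h_j(y)\ge h(y)-2\eta$.

Let $\chi(t)=t^2/2$ for $|t|\le\sqrt\zeta$, and $\chi(t)=\sqrt\zeta|t|-\zeta/2$ otherwise. For $z=(y,t)\in\mathbb R^m\times\mathbb R$ and a sign $b=\pm1$, put
$$V(z)=\eta H(y)+\chi(t),\qquad U_b(z)=2\zeta+\zeta\big(1+y(M^c)-y(M)\big)+b\sqrt\zeta\,t .$$
Let $\varphi(u)=|u|$ for $|u|\ge\zeta$, and $\varphi(u)=(u^2+\zeta^2)/2\zeta$ otherwise. Define
$$\Psi_b=\tfrac12\big(V+U_b+\varphi(V-U_b)\big),\qquad f_b(z)=\tfrac1{18}\Psi_b(z)+\tfrac\mu2\|z\|^2,\qquad\mu=1/\kappa .$$
Note that $\Psi_b=\max\{V,U_b\}$ wherever $|V-U_b|\ge\zeta$.

**Lemma 11.** *For every $M$ and $\xi$, the function $f_b$ is $1$-smooth and $\mu$-strongly convex. At $z^\circ=(\mathbf 1_M/k,\,0)$ its partial derivatives are*
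$$\frac\zeta{18}\ \text{ at unmarked sites},\qquad-\frac\zeta{18}+\frac\mu k\ \text{ at marked sites},\qquad\frac{b\sqrt\zeta}{18}\ \text{ in }t.\tag{8}$$

**Proof.** The map $(v,u)\mapsto\frac12(v+u+\varphi(v-u))$ is convex and nondecreasing in each argument, so $\Psi_b$ is convex. Its gradient is
$$\nabla\Psi_b=\nabla U_b+p\,(\nabla V-\nabla U_b),\qquad p=\tfrac12\big(1+\varphi'(V-U_b)\big)\in[0,1].$$
Both $\eta$ and $\zeta\sqrt m$ are at most $\sqrt\zeta$, so $\|\nabla V-\nabla U_b\|\le4\sqrt\zeta$. It follows that $p$ is $(2/\sqrt\zeta)$-Lipschitz. Since $V$ is $1$-smooth and $U_b$ is affine, $\Psi_b$ is $9$-smooth. With $\mu\le1/2$, this proves the first claim.

At $z^\circ$ we have $h=0$, so $V(z^\circ)\le0$, whereas $U_b(z^\circ)=2\zeta$. Hence $\Psi_b=U_b$ near $z^\circ$, which gives (8). ∎

### C.2 The Sign Remains Hidden

**Lemma 12.** *Consider a method with at most $N\le m/1000$ queries. With probability at least $0.92$ over $M$, $\xi$ and its random bits, it receives identical answers from $f_{+1}$ and $f_{-1}$.*

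**Proof.** Fix the random bits, and run the method on $f_0=V/18+\frac\mu2\|\cdot\|^2$. We show that, with the stated probability, $V>U_b+\zeta$ at all its queries for both signs $b$. On that event, $f_0$, $f_{+1}$ and $f_{-1}$ agree near every query, and the three runs coincide.

*Exposing sites.* We keep a set of *exposed* sites, for which $\xi_j$ and the mark have been disclosed. At a query $(y,t)$, let $\tilde h$ be the maximum of $h_0(y)$ and of $h_j(y)$ over the exposed sites.

Lower a threshold $\lambda$ continuously from $+\infty$. Whenever $\lambda$ reaches $y_j-\xi_j$ for an unexposed site $j$, expose that site and update $\tilde h$. Stop when $\lambda=\tilde h-2\eta$. At that moment $\tilde h=h(y)$, and
$$h_j(y)\le y_j-\xi_j<h(y)-2\eta\qquad\text{for every unexposed }j.\tag{9}$$
By locality, the answer is a function of the disclosed information. So is the next query.

*Counting exposures.* About an unexposed site, the history says only that $\xi_j$ exceeds a known number, which is at least $\max\{0,y_j-\lambda\}$. By memorylessness, the excesses over these numbers are conditionally i.i.d. exponential with mean $m\eta$. The remaining marks are spread uniformly over the unexposed sites, independently of the excesses.

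Halt the process if $m/2$ or more sites become exposed. Before that, each newly exposed site is marked with conditional probability at most $2k/m\le1/2$. During one query, the expected number of exposures up to and including the first unmarked one is therefore at most $2$.

Once an unmarked site has been exposed, $\lambda$ falls by at most a further $2\eta$. Each remaining site is exposed in that interval with conditional probability at most $2\eta/(m\eta)=2/m$. So a query exposes at most $4$ sites in expectation.

Over the whole run, the expected number of exposed sites is at most $4N$, and the expected number of exposed marked sites is at most $8Nk/m$. Markov's inequality gives three bounds:

- The process is halted with probability at most $8N/m$.
- More than $k/4$ marked sites are exposed with probability at most $32N/m$.
- $\sum_j\xi_j>1/4$ with probability at most $1/25$.

These add up to at most $0.08$. Assume that none of the three events occurs.

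*Bounding $V-U_b$.* Consider any query $(y,t)$, and write $h=h(y)$. By (9), $y_j\le h+\xi_j$ for every site except the exposed marked ones. For those, $y_j\le h+\xi_j+1/k$. Thus $y([m])\le mh+1/2$.

We also have $1-y([m])=mh_0(y)\le mh$. Adding the two inequalities gives $h\ge1/(4m)$, that is, $\eta h\ge10\zeta$. Next, $y(M^c)\le mh+1/4\le2mh$, and therefore
$$1+y(M^c)-y(M)=2y(M^c)+1-y([m])\le5mh .$$
Using $5m\zeta=\eta/8$, $\ \eta^2/2\le\zeta$ and $\chi(t)\ge\sqrt\zeta|t|-\zeta/2$, we conclude that
$$V-U_b\ \ge\ \tfrac78\eta h-\zeta-\tfrac12\zeta-2\zeta\ >\ \zeta .\qquad∎$$

### C.3 Choosing the Parameters

**Proof of the lower bounds in Theorems 6 and 8.** Let $\Lambda$ be $\Lambda_\triangle$ or $\Lambda_\Box$. Put $m=\lfloor c_0\Lambda\rfloor$ for a sufficiently small absolute constant $c_0$, and let $c=c_0/2000$. If $m<8$, then $\lfloor c\Lambda\rfloor=0$ and there is nothing to prove.

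Take $k=\lfloor m/4\rfloor$ on the box, and $k=\min\{s,\lfloor m/4\rfloor\}$ on the simplex. We have $m^2\le c_0^2\kappa$, and on the simplex also $m^3\le c_0^3s\kappa$. For small $c_0$ these imply
$$\mu/k\le\zeta/36.\tag{10}$$
By the last entry of $\Lambda$, at least one of the following holds, and we fix one that does:
$$\text{(I)}\quad\Lambda\le2(D\Gamma)^{1/3},\qquad\qquad\text{(II)}\quad\Lambda\le2\min\{s,(D_s\Gamma)^{2/3}\}.$$

*The matrix.* For each site $j$, the matrix $A$ has $q$ copies of the column $Re_j$. Its other $n-mq\ge1$ columns are the *probes*, all equal to $Re_{m+1}$.

- On the simplex, take $q=R=1$.
- On the box, take $q=\lfloor n'/m\rfloor$ and $R=1/(kq)\le16/n'$. Here $n'=n-1$ in case (I) and $n'=s$ in case (II). In both cases $m\le n'$.

We take $L=1$ and $\delta=R^2/\Gamma$. For both constraint sets,
$$\delta/R\le\frac{32}{D\Gamma}\ \text{ in case (I)},\qquad\delta/R\le\frac{16}{D_s\Gamma}\ \text{ in case (II)}.\tag{11}$$
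Let $x^\circ$ equal $1/k$ (on the simplex) or $1$ (on the box) on the columns of marked sites, and zero elsewhere. Then $x^\circ\in\mathcal C$ and $Ax^\circ=z^\circ$.

*The sign $b=+1$.* By (8) and (10), $x^\circ$ satisfies the optimality conditions. The probes have margin at least $R\sqrt\zeta/18$. All other variables have margin at least $R\zeta/36$, except for the $k\le s$ marked variables on the simplex.

In case (I), $m^3\le8c_0^3D\Gamma$. Then (11) gives $\delta\le R\zeta/36$ for small $c_0$.

In case (II), $m^{3/2}\le(2c_0)^{3/2}D_s\Gamma$. Then (11) gives $\delta\le R\sqrt\zeta/18$ for small $c_0$, and there are only $mq\le s$ variables that are not probes.

In both cases $|S_\delta|\le s$, and no probe lies in $S_\delta$. A correct output must therefore fix all probes at zero.

*The sign $b=-1$.* By (8) and (10), $x^\circ$ is optimal among the feasible points whose probes vanish. It is not optimal for the whole problem, because the derivative $-\sqrt\zeta/18$ in $t$ is negative and smaller than all the other entries of (8). Hence every optimal solution has a nonzero probe, and fixing all probes at zero is incorrect.

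*Conclusion.* Suppose a method is correct with probability at least $2/3$ on each instance. It then fixes all probes at zero with probability at least $2/3$ under $f_{+1}$, and with probability at most $1/3$ under $f_{-1}$. By Lemma 12, these probabilities differ by at most $0.08$ if the method makes at most $m/1000$ queries. It therefore needs more than $m/1000\ge c\Lambda$ queries. ∎

**Proof of the lower bound in Corollary 7.** Use the simplex instance with the objectives $f_b(z)-\mathbf 1^\top z$. Subtracting a known linear function affects neither the curvature bounds nor Lemma 12.

All entries of (8) have absolute value below $1$. The new gradient $w$ at $z^\circ$ therefore satisfies $a_i^\top w<0$ and $|a_i^\top w|=1-a_i^\top\nabla f_b(z^\circ)$ for every $i$. It follows that the optimality conditions for $x^\circ$ on the $L_1$-ball, with or without the probes, coincide with those on the simplex. The margins for $b=+1$ coincide as well. The preceding proof now applies unchanged. ∎
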